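# Cutting planes based on a single row: finiteness and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study group cuts, the inequalities obtained by aggregating a mixed-integer program into one row and applying the theory of Gomory's master cyclic group polyhedron. Two subfamilies are the mixed-integer rounding (MIR) inequalities and the two-step MIR inequalities of Dash and Günlük (2006). We show that the closure of a rational polyhedron under the two-step MIR procedure is a rational polyhedron. The full family behaves differently. We give a rational polytope with three equations whose closure under group cuts is not a polyhedron. We also show that no algorithm can decide whether some group cut is violated by every point in a given finite list, even when the numbers of variables, equations and points are bounded by a constant. As usual, group cuts use the non-negativity of the variables, but no upper bounds beyond those aggregated into the row.

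## 1 Introduction

Many general-purpose cutting planes are produced in two stages: the constraints are aggregated into one row, and a formula is applied to that row. The best known formula is the MIR inequality. Dash and Günlük [5] obtained a second one, the two-step MIR inequality, from the set

$$Q^2=\{v\in\mathbb R,\ y,z\in\mathbb Z:\ v+\alpha y+z\ge\beta,\ \ v,y\ge0\}.$$

They showed that both formulas give facets of the master cyclic group polyhedron of Gomory [10]. One would like to continue to all inequalities of the master polyhedra, and to choose the row and the inequality as systematically as one can for MIR cuts. In this paper we examine how far this is possible.

Consider the rational polyhedron

$$P=\{(x,v)\in\mathbb R^n_+\times\mathbb R^p_+:\ Ax+Cv=b\},$$

in which $x$ is the vector of integer variables. A rational multiplier vector $\lambda$ gives the relaxation

$$Y(\lambda)=\{(x,v)\in\mathbb Z^n_+\times\mathbb R^p_+:\ \lambda(Ax+Cv-b)\in\mathbb Z\}.$$

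This is the set $Y$ of [5] with continuous variables added. Its convex hull is described by facets of the mixed-integer master polyhedra [11]. A *group cut* is a rational inequality $f\ge0$, with non-negative coefficients on the variables, that is valid for some $Y(\lambda)$. These cuts define the *group closure*

$$G(P)=P\cap\bigcap_\lambda conv(Y(\lambda)).$$

For MIR cuts, the freedom to choose $\lambda$ is well understood. They are equivalent to split cuts [15], and their closure is a polyhedron by the theorem of Cook, Kannan and Schrijver [4]. Their separation is NP-hard [3], but can be modeled by mixed-integer programming [7]. Polyhedrality also holds for the cross closure [8], and for aggregation closures of packing and covering integer programs [16]. For general group cuts and mixed-integer knapsack cuts, separation has been studied with the row fixed in advance [6, 9].

We prove three results in which the row is free.

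- The closure of $P$ under the two-step MIR procedure is a rational polyhedron (Theorem 5).
- $G(P)$ need not be a polyhedron, even when $P$ is a polytope (Theorem 8). The example is built from $Q^2$.
- Given $P$ and finitely many rational points of $P$, it is undecidable whether one group cut is violated by all of them (Theorem 11).

The last result concerns linear programs of bounded dimension, whose mixed-integer hulls are computable. In this it differs from Jeroslow's undecidability theorem for quadratic constraints [12]. Here the difficulty lies in choosing the row.

The paper is organized as follows. We first describe group cuts in terms of disjunctions. Sections 2, 3 and 4 prove the three results, and Section 5 discusses their limits.

### 1.1 Group cuts and two-term disjunctions

We use Farkas' lemma freely, along with two other standard facts. Dickson's lemma says that every subset of $\mathbb Z^k_+$ has finitely many minimal elements. Meyer's theorem [14] says that if the mixed-integer points of a rational polyhedron form a non-empty set, then their convex hull is the convex hull of finitely many of them plus the recession cone of the polyhedron. We write $\|\cdot\|$ for the sum of all variables.

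Assume in this subsection that $P$ contains a point with $x$ integral. Let $Ex=e$ be some (possibly none) of its defining equations that involve only $x$, and let $S=\{x\in\mathbb Z^n_+:Ex=e\}$.

**Definition 1** *A rational inequality $f\ge0$ is a* two-term cut *if there are rational affine functions $\phi_1,\phi_2$ of $x$ such that*

$$f\ge\phi_1\ \text{ and }\ f\ge\phi_2\ \text{ on }P,\qquad \max\{\phi_1,\phi_2\}\ge0\ \text{ on }S.$$

The next lemma is the analogue for group cuts of the equivalence in [15]. Part (b) uses the classical aggregation of equations with large multipliers, see [2].

**Lemma 2** *(a) Every group cut is a two-term cut. (b) If $f\ge0$ is a two-term cut and $\eta>0$ is rational, then some group cut agrees with $f+\eta\|\cdot\|\ge0$ on $P$. In particular, $f\ge0$ is valid for $G(P)$.*

**Proof.** (a) Write the cut as $f=c(x)+\psi v\ge 0$, and let $h(x)=\lambda(b-Ax)$ and $d=\lambda C$. Define

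$$t_1=\min\{\psi_j/d_j:d_j>0\},\qquad t_2=\min\{-\psi_j/d_j:d_j<0\},$$

where an empty minimum is replaced by a large number. As $h=dv$ on $P$, the functions $\phi_1=c+t_1h$ and $\phi_2=c-t_2h$ are at most $f$ on $P$.

Let $x\in\mathbb Z^n_+$. If $h(x)=0$, then $(x,0)\in Y(\lambda)$ and $c(x)\ge0$. If $h(x)>0$, then using the minimizing variable $v_j$ to satisfy the row shows that $\phi_1(x)\ge0$. If no $d_j$ is positive, this still holds for large $t_1$, because $c(x)\ge c(0)$ and $h(x)$ has bounded denominator. The case $h(x)<0$ is symmetric.

(b) By Farkas' lemma, after increasing the coefficients of $\phi_i$ we may assume that $f=\phi_i+s_iv$ modulo the equations of $P$, with $s_i\ge0$. So $\ell_0=\phi_1+s_1v-\phi_2-s_2v$ is a combination of those equations. The function $g=\phi_1+s_1v$ is at least $\max\{\phi_1,\phi_2\}\ge0$ on

$$K=\{(x,v):x\in S,\ v\ge0,\ \ell_0=0\}.$$

By Meyer's theorem and Farkas' lemma, we can add multiples of the equations of $K$ to $g$ so that all variables have non-negative coefficients. The set $B=\{(x,v)\ge0:g+\eta\|\cdot\|<0\}$ is then bounded.

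Write $Ex=e$ as $\ell_1=\dots=\ell_k=0$ with integral data. Choose an integer $M\ge2$ with $|\ell_i|\le M-1$ on $B$ for $i=0,\dots,k$, and let $\ell=\sum_{i=0}^kM^{i-k-1}\ell_i$. Then $|\ell|<1$ on $B$. At a point of $B$ with $x$ integral, $\ell\in\mathbb Z$ would give $\ell=0$, and then successively $\ell_k=0,\dots,\ell_0=0$. This is impossible, since $B\cap K=\emptyset$. Thus $g+\eta\|\cdot\|\ge0$ is a group cut for the row $\ell$. ∎

## 2 The two-step MIR closure

In this section $P$ is any non-empty rational polyhedron in the non-negative orthant. An *integral function* is an affine function of $x$ with integer coefficients. We denote the linear part of an affine function $f$ by $\bar f$.

The two-step MIR procedure of [5] starts with an affine function $g$, an integral function $z$, and $y=kx$ with $k\in\mathbb Z^n_+$, such that $g\ge0$ and $g+\alpha y+z\ge\beta$ on $P$. Here $\beta=\rho+\alpha(\tau-1)$, where $\tau$ is a positive integer, $\alpha>0$ and $0\le\rho\le\alpha\le1/\tau$. It produces the cut

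$$g\ge\rho(\tau-y-\tau z).\tag{1}$$

We allow boundary values of the parameters, so that $\tau=1$ gives the MIR cuts. Every scaled two-step MIR inequality of an aggregated row has the form (1). Let $T(P)$ be the set of points of $P$ that satisfy all cuts (1).

Put $w=\tau-y-\tau z$ and $u=1-z$. The inequality $g+\alpha y+z\ge\beta$ becomes

$$g\ge\rho+\alpha(w-1)+(1-\alpha\tau)(u-1),$$

and (1) becomes $g-\rho w\ge0$. Call a pair of integral functions $(w,u)$ *admissible* if $\tau u-w=kx$ for some integer $\tau\ge1$ and $k\in\mathbb Z^n_+$. Up to scaling and inequalities valid for $P$, the cuts $f\ge0$ of this pair are those with

$$f\ge-\rho w\quad\text{and}\quad f\ge a(w-1)+\mu(u-1)\quad\text{on }P,\quad\text{for some }\rho,a,\mu\ge0.\tag{2}$$

These $f$ form a rational polyhedral cone, so they define a rational polyhedron $T_{w,u}(P)\subseteq P$. As $w>0$ implies $u>0$ on $P$, this polyhedron contains every point of $P$ at which neither $w$ nor $u$ lies in $(0,1)$.

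We call a family of admissible pairs *finitely generated* if a finite subfamily gives the same intersection of the sets $T_{w,u}(P)$. We first fix one member of the pair. The use of Dickson's lemma below follows Averkov [1].

**Lemma 3** *The admissible pairs with a given restriction of $w$ to $P$ form a finitely generated family.*

**Proof.** Let $P_1=P\cap\{w\ge1\}$. If $P_1$ is empty, then $f=-w$ satisfies (2) with $\mu=0$ and $a$ large, and it implies all the other cuts.

Otherwise, the second condition in (2) is equivalent to $f\ge\mu(u-1)$ on $P_1$. The values of $u$ at the vertices of $P_1$, and of $\bar u$ on its extreme rays, are non-negative with bounded denominators. By Dickson's lemma there are finitely many members $u'$ such that every $u$ in the family is at least some $u'$ throughout $P_1$. Each cut of $(w,u)$ is then a cut of $(w,u')$. ∎

**Lemma 4** *The admissible pairs with a given restriction of $u$ to $P$ form a finitely generated family.*

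**Proof.** We regard affine functions as functions on $P$. After scaling, the cuts are $g-\rho w\ge0$, where

$$g\ge0\ \text{ and }\ g\ge\rho+w-1+\mu(u-1)\ \text{ on }P,\qquad 0\le\rho\le1,\quad\mu\ge0.\tag{3}$$

For fixed $w$, this defines a pointed polyhedron in $(g,\rho,\mu)$. For $q\in P$, the value $g(q)-\rho w(q)$ is bounded below on it, so only its vertices are needed.

Write (3) at the vertices and extreme rays of $P$. The constraint matrix does not depend on $w$, and the right-hand sides have bounded denominators. Hence only a finite set of rational values of $\rho$ is needed, independent of $w$.

Fix such a $\rho$ and substitute $w=\tau u-kx$. Now (3) defines a rational mixed-integer set in $(g,\mu,\tau,k)$, and the cut depends linearly on these variables. By Meyer's theorem, all the cuts follow from finitely many of them together with the inequalities given by recession directions.

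A recession direction satisfies $g\ge0$, $g\ge w+\mu(u-1)$ and $w\le\tau u$ on $P$, with $\mu,\tau\ge0$. Therefore $f=g-\rho w$ satisfies

$$f\ge-\rho\tau u,\qquad f=(1-\rho)g+\rho(g-w)\ge\rho\mu(u-1).$$

This is a cut of the single admissible pair $(u,u)$. ∎

We finish with an induction on faces, as in [17] and [4].

**Theorem 5** *The family of all admissible pairs is finitely generated. In particular, $T(P)$ is a rational polyhedron.*

**Proof.** We use induction on the dimension of $P$. Let $F=P\cap\{s=0\}$ be a facet, where $s\ge0$ on $P$. If $f$ satisfies (2) on $F$, then $f+Ms$ satisfies it on $P$ for large $M$. Hence $T_{w,u}(P)\cap F=T_{w,u}(F)$. By induction, finitely many pairs define a polyhedron $P'\subseteq P$ that agrees with $T(P)$ on the relative boundary of $P$.

Every cut is non-decreasing along each recession direction $d$ of $P$. This follows from the first condition in (2) if $\bar w(d)\le0$. Otherwise $\bar u(d)>0$, and it follows from the second. So a cut that is not valid for $P'$ is violated at a vertex $q$ of $P'$ lying in the relative interior of $P$.

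Fix such a $q$. Choose a rational basis $d_1,\dots,d_r$ of the directions of $P$, short enough that $q\pm d_i$ and $q\pm(d_i+d_j)$ lie in $P$. Call an integral function $h$ *steep* if $|\bar h(d_i)|\ge4$ for some $i$. Call it *distant* if it is not steep and $|h(q)|\ge10$. The remaining functions have finitely many restrictions to $P$. By Lemmas 3 and 4, it suffices to show that $q\in T_{w,u}(P)$ when each of $w,u$ is steep or distant.

There is a direction $d$ of the form $0$, $d_i$ or $d_i+d_j$ with $|\bar h(d)|\ge2$ for each steep $h\in\{w,u\}$. Indeed, if $w$ is steep along $d_i$, $u$ is steep along $d_j$, and neither direction serves for both, then their sum does.

On the segment $q+td$, $|t|\le1$, a distant function never lies in $(0,1)$. A steep one does so on an open interval of length at most $1/2$. Two such intervals cover neither $[-1,0]$ nor $[0,1]$. Thus $q$ lies between two points of $T_{w,u}(P)$. ∎

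## 3 A non-polyhedral group closure

Let $P^0\subseteq\mathbb R^4_+\times\mathbb R^4_+$ be defined by

$$2(x_1-x_2)+5(x_3-x_4)+v_1-v_2=3,\tag{4}$$
$$2x_1-3x_2+v_3-v_4=0.\tag{5}$$

Write $y=x_1-x_2$ and $z=x_3-x_4$. When $v_3=v_4=0$ we have $y\ge0$, and (4) has the form of $Q^2$ with $\alpha=2/5$ and $\beta=3/5$. Its two-step MIR inequality is $v_1+y+2z\ge2$, or, after eliminating $z$,

$$y+3v_1+2v_2\ge4.\tag{6}$$

**Lemma 6** *Every point of $G(P^0)$ with $v_3=v_4=0$ satisfies (6).*

**Proof.** The condition $v_3=v_4=0$ defines a face of each $conv(Y(\lambda))$, so we may delete these two variables. Let $S=\{x\in\mathbb Z^4_+:2x_1=3x_2\}$, $\phi_1=y+2z-2$ and $\phi_2=1-y-3z$. By (4),

$$v_1+y+2z-2=\phi_1+v_1=\phi_2+v_2.$$

If $\phi_1<0$ at a point of $S$, then $y+2z\le1$. Thus $z\le0$ and $\phi_2\ge0$. Lemma 2(b) now applies. ∎

We next show that at distance of order $t^2$ from this face, (6) can be violated by an amount of order $t$. In the notation $(x;v)$, define

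$$q_0=(0,0,\tfrac35,0;\,0,0,0,0),\qquad q_1=(0,0,1,0;\,0,2,0,0),$$
$$q_2=(6,4,0,0;\,0,1,0,0),\qquad q_3=(3,2,0,0;\,1,0,0,0),$$
$$r=(0,0,1,1;\,0,0,0,0),\qquad r'=(0,0,0,0;\,0,0,1,1),$$

and let

$$q(t)=(1-t)\frac{q_1+q_2+q_3}{3}+tq_0+r+100t^2r'\ \in P^0.$$

**Lemma 7** *If $0<t\le10^{-3}$, then $q(t)\in G(P^0)$.*

**Proof.** Suppose a group cut $f\ge0$ with multipliers $\lambda$ is violated by $q(t)$. The values $f(q_1),f(q_2),f(q_3)$, $e=\bar f(r)$ and $e'=\bar f(r')$ are non-negative. So $f(q_0)<0$, and we scale $f$ so that $f(q_0)=-4$. The violation gives

$$f(q_1)+f(q_2)+f(q_3)<13t,\qquad e<4t,\qquad e'<1/(25t).\tag{7}$$

We have $\lambda_1\ne0$, as otherwise $q_0\in conv(Y(\lambda))$. Put $M=\lambda_2/\lambda_1$. The cut is valid for the set $K$ of non-negative mixed-integer solutions of

$$h_1x_1+h_2x_2+5(x_3-x_4)+v_1-v_2+M(v_3-v_4)=3,$$

where $h_1=2+2M$ and $h_2=-2-3M$. Subtracting a multiple of this equation, we may write

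$$f=a_1x_1+a_2x_2+ex_4+\sum_jc_jv_j-4.$$

If $M\ne0$, the points $x=0$ and $x=(0,0,1,0)$ can be completed to points of $K$, one using only $v_3$ and the other only $v_4$. Hence $e'=c_3+c_4\ge(4/3+2)|M|$. With (7), this gives

$$e(|M|+2)<0.062.$$

Let $a=3a_1+2a_2$. Then $f(q_1)=2c_2-4$, $f(q_2)=2a+c_2-4$ and $f(q_3)=a+c_1-4$. So (7) also gives

$$(a,c_1,c_2)\le(1+7t)(1,3,2).$$

Let $\pi$ be the function of period 5 that interpolates the values $0,3,1,4,0$ linearly at the points $0,1,2,3,5$. Up to scaling, this is the two-step MIR function. Checking its four pieces shows that $\pi(h)+\pi(3-h)=4$, and that every real $h$ can be written as $2\hat y+5\hat z+\hat v_1-\hat v_2$ with

$$\hat y\in\{0,1\},\quad \hat z\in\mathbb Z,\quad|\hat z|\le|h|/5+1,\quad \hat v\ge0,\quad \hat y+3\hat v_1+2\hat v_2=\pi(h).$$

Apply this to $h=3-h_i$, for $i=1,2$. Since $3h_1+2h_2=2$, we obtain a point of $K$ from one unit of $x_i$, $\hat y$ copies of $(3,2,0,0)$, $|\hat z|$ units of $x_3$ or $x_4$, and $\hat v$. Validity at this point gives

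$$a_i\ge4-(1+7t)\pi(3-h_i)-e(|M|+2)\ge\pi(h_i)-0.09.$$

Finally, $3\pi(h_1)+2\pi(h_2)\ge2$. This is clear if one of the two values is at least 1. Otherwise $\pi(h_i)\ge2\,dist(h_i,5\mathbb Z)$ for both $i$, and the sum is at least $2\,dist(2,5\mathbb Z)=4$. Thus $a\ge2-0.45$, which contradicts $a\le1+7t$. ∎

**Theorem 8** *Let $P$ be the polytope defined by (4), (5) and $\sum_{j\le4}(x_j+v_j)+v_5=100$, with four integer and five continuous non-negative variables. Then $G(P)$ is not a polyhedron.*

**Proof.** Eliminate $v_5$, so that $P\subseteq P^0$ and $G(P)\subseteq G(P^0)$. We claim that $p(t)=(q(0)+q(t))/2$ lies in $G(P)$ for $0<t\le10^{-3}$.

Consider the six points $q_j$ and $q_j+2r$, $j=1,2,3$. They are mixed-integer points of $P$ with $\|\cdot\|\le15$, and their average is $q(0)$. Their $x$-parts span a three-dimensional prism that contains the $x$-part of $p(t)$.

Let $f\ge0$ be a group cut for $P$, with $\phi_1,\phi_2$ as in Lemma 2(a). If one $\phi_i$ is non-negative at all six points, then $f(p(t))\ge\phi_i(p(t))\ge0$.

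Otherwise each $\phi_i$ is non-negative at one of the six points. Choose rational $\kappa_i\ge0$ with $f-\phi_i\ge\kappa_i(100-\|\cdot\|)$ on $P^0$, and let $\kappa=\max\{\kappa_1,\kappa_2\}$. Then $f(q(0))\ge85\kappa/6$. Also, $f+\kappa\|\cdot\|\ge0$ is a two-term cut for $P^0$. By Lemmas 2 and 7, $f(q(t))\ge-\kappa\|q(t)\|\ge-9\kappa$. This proves the claim.

If $G(P)$ were a polyhedron, Lemma 6 and Farkas' lemma would give an $M$ such that

$$y+3v_1+2v_2-4+M(v_3+v_4)\ge0\quad\text{on }G(P).$$

At $p(t)$ this reads $-2t+100Mt^2\ge0$, which fails for small $t$. ∎

## 4 Cutting off several points

We now ask whether one cut is violated by all points in a given list of rational points of $P$. For MIR cuts this is decidable. Such a cut has the form (3) with $\mu=0$, and it is violated at $q$ only if $0<w(q)<1$. Each $w(q)$ thus has finitely many possible values, and once these are fixed the conditions form a mixed-integer linear system.

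For group cuts, we reduce from the solvability of

$$\sum_{i,j=0}^{\nu}c^{\,l}_{ij}\,\xi_i\xi_j=0\quad(l=1,\dots,m),\qquad \xi_0=1,\quad\xi\in\mathbb Z_+^{\nu+1},\tag{8}$$

with integer coefficients. By Matiyasevich's theorem and the usual reduction to quadratic equations, this is undecidable for suitable fixed $\nu$ and $m$, see [13].

The idea is to view a two-term cut as assigning a vector in the plane to each integer variable. Validity requires integer combinations of these vectors to avoid the negative quadrant. Two short vectors will enforce multiplication by a real number $\theta$, and two long vectors will enforce integrality. We then store $\xi$ in the expansion of $1/\theta$, in the manner of the positional codings in [13].

### 4.1 The construction

Let $D=3\nu+2$, and let $N$ be a large integer that is chosen in the proof of Lemma 10. We define a cone $\mathcal K$ of non-negative vectors $\sigma$. Six coordinates of $\sigma$ are called $\gamma,\delta,\delta',\epsilon,\alpha,\beta$.

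Introduce symbols $k_{ij}$ and $n_j$ for $0\le i,j\le\nu$. Each symbol $k$ has its own two coordinates $(X,Y)$, called a *large pair*, and we set

$$[k]_0=Y-N\beta,\qquad [k]_1=X-N\alpha-2[k]_0.$$

Each symbol $k=k_{ij}$ has further coordinates $[k]_2,\dots,[k]_D$. The *small pairs* $(X,Y)$ are the pairs of linear forms

$$(\alpha/10,\ \beta/10)\qquad\text{and}\qquad(2[k_{ij}]_l+[k_{ij}]_{l+1},\ [k_{ij}]_l),\quad1\le l<D.$$

The intended values are $\beta=1$, $X=(2+\theta)Y$ for every pair, and $[k]_l=\theta^lk$. The cone $\mathcal K$ is defined by the following constraints:

a. $100\gamma\le\delta$, $\ N\delta\le\epsilon\le\beta$, and $2\delta\le\delta'\le2.1\delta$;

b. $0\le2Y\le X\le3Y$ for all pairs, $Y\le\beta/10$ for small pairs, and $Y\ge N\beta$ for large pairs;

c. $[k_{00}]_0=\beta$, $\ [k_{00}]_D\ge N\epsilon$, $\ [k_{i0}]_0=[k_{0i}]_0$ for all $i$, and $\sum_{i,j}c^{\,l}_{ij}[k_{ij}]_0=0$ for all $l$;

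d. $[k_{0j}]_0=[n_j]_1+\sum_{i=1}^{\nu}[k_{ij}]_{3i+1}$ for $j=0,\dots,\nu$.

Each integer variable $x_i$ has two linear forms $(L_i,L_i')$ in $\sigma$, given in Table 1. We call $x_1,\dots,x_4$ *generators* and the other integer variables *selectors*.

| Two variables | Forms of the first | Forms of the second |
|---|---|---|
| $x_1,x_2$ | $(-\delta'-10\gamma,\ 3\delta-10\gamma)$ | $(3\delta'-10\gamma,\ -\delta-10\gamma)$ |
| $x_3,x_4$ | $(-\alpha-N\delta,\ 2\beta-N\delta)$ | $(2\alpha-N\delta,\ -\beta-N\delta)$ |
| base selectors | $(\gamma,\ -\delta)$ | $(-\delta,\ \gamma)$ |
| for each small pair | $(X+\delta,\ -3Y+\delta)$ | $(-3X+\delta,\ Y+\delta)$ |
| for each large pair | $(X+\frac58\alpha+\epsilon,\ -2Y-\frac{15}8\beta+\epsilon)$ | $(-2X-\frac{15}8\alpha+\epsilon,\ Y+\frac58\beta+\epsilon)$ |

Table 1: The forms $(L_i,L'_i)$

Let $Q$ be the set of $x\ge0$ whose selectors sum to 1, and let $S$ be its set of integer points. Put $L_x=\sum_ix_iL_i$ and $L'_x=\sum_ix_iL'_i$. With $w$ ranging over linear forms on the span of $\mathcal K$, define

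$$P=\{(x,w):x\in Q,\ \ w\ge L_x\text{ and }w\ge L'_x\text{ on }\mathcal K\},\qquad W=P\cap\{w=0\}.$$

It suffices to impose the inequalities on the extreme rays of $\mathcal K$. Their slacks, together with $x$, determine $w$. Taking these slacks as the continuous variables puts $P$ in the form of Section 1.

Every $x\in S$ extends to a point of $P$, so Lemma 2 applies. Also $W\ne\emptyset$, as is seen by setting both base selectors to $1/2$.

### 4.2 From a solution to a cut

For $u\in\mathbb R^2$ and $c\in\{2,3\}$, define

$$\chi_1^c(u)=cu_1+u_2,\qquad\chi_2^c(u)=u_1+cu_2.$$

**Lemma 9** *If (8) has a solution, then $W$ is bounded and some group cut is violated by all its vertices.*

**Proof.** Let $\xi$ be a solution. For a large integer $n_0$, choose $\theta\in(0,1/n_0]$ with

$$1=\theta n_0+\sum_{i=1}^\nu\theta^{3i+1}\xi_i.$$

Give the symbols the values $k_{ij}=\xi_i\xi_j$ and $n_j=n_0\xi_j$. Put $s=2+\theta$, $\beta=1$, $\alpha=s$, $\delta'=s\delta$ and $[k]_l=\theta^lk$. The large pair of $k$ is then $(s(k+N),k+N)$. Choose $\epsilon$, then $\delta$, then $\gamma$ positive and sufficiently small. This defines a point $\sigma\in\mathcal K$.

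For $x\in S$, let $u=(L_x(\sigma)/s,\ L'_x(\sigma))$. We claim that $u$ has a positive coordinate. Each unit of $x_1$ or $x_2$ adds more than $\delta$ to $u_1+u_2$, and each unit of $x_3$ or $x_4$ adds more than $1/2$. We may assume that $u_1+u_2\le0$. Then $x_3+x_4\le B$ and $x_1+x_2\le B/\delta$, where $B$ does not depend on $\epsilon,\delta,\gamma$. There are three cases, according to the selector that equals 1.

*Case 1: a base selector.* No generator can be used, and the claim holds because $\gamma>0$.

*Case 2: a selector of a small pair.* Since $Y\le1/10$, we have $x_3=x_4=0$. Consider the first selector; the second is symmetric. The function $\chi^3_1$ vanishes on $(Y,-3Y)$ and is non-negative on $(-1,3)$ and $(3,-1)$. The added terms $\delta$ outweigh the terms in $\gamma$, so $\chi_1^3(u)>0$.

*Case 3: a selector of a large pair.* Again consider the first one, and ignore for now the terms $\epsilon$, $N\delta$ and $10\gamma$. As $Y$ is an integer and $(2,-1)\ge-(-1,2)$, we have

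$$u\ge\tfrac58(1,-3)+l(-1,2)+x_1\delta(-1,3)+x_2\delta(3,-1)$$

for some integer $l$. Hence $\chi_1^3(u)\ge-l$ and $\chi^3_2(u)\ge5(l-1)$, and one of these bounds is non-negative. The terms $\epsilon$ outweigh the other ignored terms, so the claim follows.

Since $u_1+u_2$ increases with every generator, $W$ is bounded. For the same reason, the claim depends on only finitely many strict inequalities when $\sigma$ varies in a small neighborhood. So there are a rational $\sigma\in\mathcal K$ and a rational $\kappa>0$ with $\max\{L_x(\sigma),L'_x(\sigma)\}\ge\kappa$ on $S$.

Thus $w(\sigma)-\kappa\ge0$ is a two-term cut whose left-hand side equals $-\kappa$ on $W$. Lemma 2(b), with $\eta$ small, gives the required group cut. ∎

### 4.3 From a cut to a solution

**Lemma 10** *One can compute $N$ from (8) so that the following holds. If $W$ is bounded and some group cut is violated by all its vertices, then (8) has a solution.*

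**Proof.** The constants in $O(\cdot)$ below are computable from (8). They depend neither on $N$ nor on the cut.

*Step 1: extracting $\sigma$.* Let $f\ge0$ be the cut, with $\phi_1,\phi_2$ as in Lemma 2(a). By linear programming duality, there are $\eta>0$ and $\sigma$ such that $f\le w(\sigma)-\eta$ on $P$. Apply Farkas' lemma to $\phi_i+\eta\le w(\sigma)$. For $i=1,2$, this gives a decomposition $\sigma=\sigma_{i1}+\sigma_{i2}$ with $\sigma_{i1},\sigma_{i2}\in\mathcal K$ and

$$\phi_i(x)+\eta\le L_x(\sigma_{i1})+L'_x(\sigma_{i2})\quad\text{on }Q.$$

From now on, a form such as $X$ denotes its value at $\sigma$, and $X_{ij}$ its value at $\sigma_{ij}$. Assign to each variable $x_j$ the vector

$$\big(L_j(\sigma_{11})+L'_j(\sigma_{12}),\ \ L_j(\sigma_{21})+L'_j(\sigma_{22})\big).$$

Let $U$ consist of all sums of one selector vector and a non-negative integer combination of generator vectors. Every member of $U$ has a positive coordinate. This remains true if we increase the generator vectors.

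Put $a=\gamma_{12}+\delta_{12}$ and $a'=\gamma_{21}+\delta_{21}$. The base selectors have vectors $(\gamma-a,\ a'-\delta)$ and $(a-\delta,\ \gamma-a')$. Since $\gamma\le\delta$, either $a,a'<\gamma$ or $a,a'>\delta$. Exchanging $\phi_1$ and $\phi_2$ turns the second case into the first. We may therefore assume that $a,a'<\gamma$, and in particular that $\delta>0$.

Define $s=\delta'/\delta$ and $\theta=s-2\in[0,0.1]$, and divide the first coordinate of every vector by $s$.

*Step 2: rounding.* On $\mathcal K$ we have $|L_j-L'_j|\le8\delta$ for $j=1,2$. As $\delta_{12},\delta_{21}<\gamma$, the terms $-10\gamma$ ensure that the vectors of $x_1,x_2$ are at most $\delta(-1,3)$ and $\delta(3,-1)$. We increase them to these values.

In general, if two generators have vectors $\rho(-1,c)$ and $\rho(c,-1)$, with $\rho>0$ and $c\in\{2,3\}$, then

$$\max\{\chi^c_1(u),\chi^c_2(u)\}\ge-4\rho\qquad\text{for all }u\in U.\tag{9}$$

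Otherwise $-u-(\rho,\rho)$ is a non-negative combination of the two vectors. Rounding both coefficients down, and adding the result to $u$, gives a member of $U$ with no positive coordinate.

*Step 3: multiplication.* Call a pair *$\rho$-accurate* if $X=sY+O(\rho)$ and $X_{12},Y_{12},X_{21},Y_{21}$ are all $O(\rho)$. For $c\in\{2,3\}$, let

$$u^+=\Big(\frac{X_{11}-cY_{12}}s,\ X_{21}-cY_{22}\Big),\qquad u^-=\Big(\frac{Y_{12}-cX_{11}}s,\ Y_{22}-cX_{21}\Big).$$

We claim that *the pair is $\rho$-accurate whenever $\chi^c_i(u^+)\ge-O(\rho)$ and $\chi^c_j(u^-)\ge-O(\rho)$ for some $i,j$.* We use the bounds $2Y\le X\le3Y$, which hold at each $\sigma_{ij}$, and the identities

$$\chi_1^c(u^+)+\chi_2^c(u^-)=-(c^2-1)(Y_{12}/s+X_{21}),$$
$$\chi_2^c(u^+)+\chi_1^c(u^-)=-(c^2-1)(X_{11}/s+Y_{22}).$$

If $(i,j)=(1,2)$, the first identity shows that $X_{12},Y_{12},X_{21},Y_{21}$ are $O(\rho)$. The two hypotheses then read $\pm c(X/s-Y)\ge-O(\rho)$, as required.

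If $(i,j)=(2,1)$, the second identity shows that $X_{11},Y_{11},X_{22},Y_{22}$ are $O(\rho)$. Then $\chi^c_1(u^-)=c(Y/s-X)+O(\rho)$, which forces $Y=O(\rho)$. If $i=j$, we again get $Y=O(\rho)$, because both coordinates of $u^++u^-$ are at most $-Y/3$. A pair with $Y=O(\rho)$ is trivially $\rho$-accurate, so the claim holds.

The selectors of a small pair have vectors $u^\pm+O(\delta)$ with $c=3$. By (9), every small pair is $\delta$-accurate. In particular, $\alpha=s\beta+O(\delta)$, and $\alpha,\beta$ are $O(\delta)$ at $\sigma_{12}$ and $\sigma_{21}$.

For large $N$, the terms $-N\delta$ therefore make the vectors of $x_3,x_4$ at most $\beta(-1,2)$ and $\beta(2,-1)$. We increase them to these values. The selectors of a large pair have vectors

$$u^++\tfrac58\beta(1,-3)+O(\epsilon),\qquad u^-+\tfrac58\beta(-3,1)+O(\epsilon),\tag{10}$$

with $c=2$. By (9), every large pair is $\beta$-accurate.

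*Step 4: integrality.* Fix a large pair and write $u^+=(X^+,-2Y^+)$. Put

$$p=3X^+-2Y^+,\qquad q=(6Y^+-X^+)/5.$$

Add $l\ge0$ copies of $\beta(-1,2)$ to the first vector in (10), and apply (9) with $c=3$ and $\rho=\delta$. For a constant $C_0$ and every such integer $l$, we obtain

$$l\beta\le p+C_0\epsilon\qquad\text{or}\qquad(l-1)\beta\ge q-C_0\epsilon.$$

Since $p=Y+O(\beta)$ and $Y\ge N\beta$, we have $p\ge0$ for large $N$. Let $l^*$ be the largest integer satisfying the first alternative. Applying the second to $l^*+1$ gives

$$q-C_0\epsilon\le l^*\beta\le p+C_0\epsilon.$$

Now $p-q=\frac85\chi^2_1(u^+)$, so $\chi_1^2(u^+)\ge-O(\epsilon)$. The symmetric argument, with $\beta(2,-1)$, gives $\chi^2_2(u^-)\ge-O(\epsilon)$.

By Step 3, the pair is $\epsilon$-accurate. Hence $p$ and $q$ both equal $Y+O(\epsilon)$, and so $Y=l^*\beta+O(\epsilon)$.

*Step 5: the solution.* Scale so that $\beta=1$. By Steps 3 and 4, and because $N\delta\le\epsilon$, each symbol $k$ has an integer value, also written $k$, such that

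$$[k]_l=\theta^lk+O(\epsilon)$$

whenever $[k]_l$ is defined. Since $[k_{00}]_0=1$, we also have $[k_{00}]_D=\theta^D+O(\epsilon)$. For large $N$, constraint (c) then gives

$$0<\epsilon\le2\theta^D/N.$$

For large $N$ the errors are now small, and (b) and (c) imply

$$0\le k_{ij}\le1/\theta,\qquad k_{00}=1,\qquad k_{i0}=k_{0i},\qquad\sum_{i,j}c^{\,l}_{ij}k_{ij}=0.$$

Constraint (d) gives

$$k_{0j}=\theta n_j+\sum_{i=1}^\nu\theta^{3i+1}k_{ij}+O(\epsilon).$$

Subtract $k_{0j}$ times the equation for $j=0$, and divide by $\theta$:

$$(n_j-k_{0j}n_0)+\sum_{i=1}^\nu\theta^{3i}(k_{ij}-k_{i0}k_{0j})=O(\epsilon/\theta^2)=O(\theta^{3\nu}/N).$$

The expressions in parentheses are integers, and those in the sum have absolute value at most $\theta^{-2}$. If any of them were non-zero, the first non-zero one would make the left-hand side at least

$$\theta^{3\nu}\Big(1-\frac{\theta}{1-\theta^3}\Big)>\theta^{3\nu}/2$$

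in absolute value. For large $N$ this is impossible. Therefore $k_{ij}=k_{i0}k_{0j}$ for all $i,j$, and $\xi_i=k_{i0}$ solves (8). ∎

**Theorem 11** *No algorithm decides, given a rational polyhedron $P$ and finitely many rational points of $P$, whether some group cut is violated by all of them. This holds even if the numbers of variables, equations and points are bounded by an absolute constant, and all but four of the integer variables are constrained to sum to 1.*

**Proof.** Given (8), construct $P$ and $W$. If $W$ is unbounded, then (8) has no solution by Lemma 9. Otherwise, list the vertices of $W$. By Lemmas 9 and 10, some group cut is violated by all of them if and only if (8) has a solution.

When $\nu$ and $m$ are fixed, $\mathcal K$ has a fixed number of coordinates and constraints. The number of its extreme rays is then bounded, and so are the dimensions of $P$ and the number of vertices of $W$. ∎

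**Corollary 12** *There is no computable function of $P$ and the points that bounds, whenever such a cut exists, the encoding length of the shortest $\lambda$ that yields one.*

**Proof.** For fixed $\lambda$, one can compute $conv(Y(\lambda))$ and decide the question by linear programming. A computable bound would therefore contradict Theorem 11. ∎

## 5 Concluding Remarks

The step from MIR cuts to two-step MIR cuts preserves the polyhedrality of the closure. The step to all group cuts does not, and it also makes a decidable selection problem undecidable. Both failures occur with cuts derived from a single row.

They depend on the set $S$ of Lemma 2 being infinite. Suppose instead that the equations involving only integer variables bound those variables, as happens when upper bounds are written with integer slacks. Then $S$ has finitely many partitions into two parts, and each gives a polyhedral cone of two-term cuts. In that case $G(P)$ is a polyhedron and the problem of Section 4 is decidable.

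Theorem 11 uses several points. We have not determined whether the problem is decidable for one point, which is the membership problem for $G(P)$. We also do not know whether Theorem 5 extends to the closure obtained from all facets of $Q^2$.
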